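# The Common-Information Cost of Meta-Learning an Aligned Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can be aligned to a new language from few comparisons by adapting a meta-learned reward model (MAML-RLHF) or a meta-learned policy (MAML-DPO). Existing guarantees treat a response as one action and are similar for the two methods. We determine how well a policy that generates token by token can adapt, optimized over every representation and initialization, when responses have independent random features. Such a policy pays an extra KL cost, namely *Wyner's common information* between the target's preferences and the features of the response. We prove a non-asymptotic lower bound on this cost for arbitrary task distributions and SFT policies. For product distributions we match it at every exponential scale of policy capacity. In particular, one DPO gradient step on slightly more than $k$ comparisons, where $k$ is the reward dimension, attains the best value available to log-linear MAML-DPO with any subexponential number of comparisons. This value undergoes a phase transition: above a critical KL coefficient, it is a vanishing fraction of the value of MAML-RLHF.

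## 1 Introduction

Preference data are scarce in most languages. Lin et al. [1] address this by meta-training on high-resource languages and adapting to a target language from a few comparisons. They meta-learn either the reward model or the policy, and prove similar convergence bounds for both.

Their analysis leaves open how good the adapted policy can be if meta-training is as successful as possible. It also uses a softmax over whole responses, under which a policy is a reward model in different coordinates. A language model must instead commit to its first token before seeing the rest of its response. This is known to hurt DPO for particular features [2]. But meta-learning is meant to find good features, so a lower bound for fixed features does not settle the question.

In this work, we give meta-training unlimited data and computation and compute the resulting optimum. The answer has a simple interpretation. The adapted part of the policy cannot inspect all continuations of a prefix. The best it can do is spend early tokens describing the target's preferences, after which the frozen part finds a continuation that fits the description. Both stages cost KL divergence, and the least possible overhead is Wyner's common information [3].

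Our contributions are as follows.

- We prove that every policy of bounded *adaptation dimension* pays a common-information cost (Theorem 4.2). This covers offline gradient training of log-linear policies of any size, and arbitrary training of bounded-size nonlinear networks on top of any frozen model.
- We determine the exact trade-off between reward, KL divergence and adaptation dimension for product distributions (Theorem 4.5).
- We determine the optimal value of log-linear MAML-DPO, and attain it with one gradient step on the DPO loss (Theorem 4.6).
- We locate the capacity at which the cost disappears. For binary attributes we give the reward–KL frontier and its phase transition in closed form (Corollaries 4.7 and 5.1).

## 2 Preliminaries

**Offline preference data.** Responses lie in $\mathcal Y=\mathcal V^H$, where the vocabulary $\mathcal V$ has $V\ge2$ tokens. The supervised fine-tuned (SFT) policy is a distribution $q$ of full support on $\mathcal Y$. A prompt $x$ and a response $y$ have features $\psi(x,y)$. The target language has a preference parameter $\theta\sim P$, and its reward $r_\theta(x,y)$ is a function of $\theta$ and $\psi(x,y)$. Prompts and preference parameters range over finite sets.

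The learner receives $n$ pairs $Z=((x_i,y_i,y_i'))_{i\le n}$, chosen independently of $\theta$. Their labels $\ell_i\in\{0,1\}$ are conditionally independent and follow the Bradley–Terry model
$$\Pr(\ell_i=1\mid\theta,Z)=\sigma\big(r_\theta(x_i,y_i)-r_\theta(x_i,y_i')\big),$$
where $\sigma$ is the sigmoid.

**The alignment objective.** A policy $\pi$ is evaluated on a fresh prompt $X$, independent of $\theta$ and of all training, by
$$\mathbb E\big[r_\theta(X,Y)-\beta\,\mathrm{KL}(\pi(\cdot\mid X)\,\|\,q)\big],\qquad Y\sim\pi(\cdot\mid X).\tag{1}$$
We write $\Psi=\psi(X,Y)$. Logarithms are natural, and $P_A$ denotes the law of $A$.

**Common information.** For $\gamma\ge0$, define
$$C_\gamma(A;B)=\inf\{I(U;A,B):\ I(A;B\mid U)\le\gamma\},$$
where $U$ takes finitely many values. Then $C_0$ is Wyner's common information and $C_\gamma$ is its relaxation [3, 4]. Since $I(A;B)\le I(A;U)+I(A;B\mid U)$,
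$$C_\gamma(A;B)\ge I(A;B)-\gamma.\tag{2}$$
We also use the following identity, valid for any distribution $R$:
$$\mathrm{KL}(P_{A,B}\|R)+I(U;A,B)=\mathbb E\,\mathrm{KL}(P_{A,B\mid U}\|R).\tag{3}$$

## 3 Token-level alignment as a meta-learning problem

An autoregressive policy with parameter $w$ follows a prefix $s$ by the token $v$ with probability
$$\pi_w(v\mid x,s)\propto\exp z_w(x,s,v).$$
Meta-training chooses the logit map $z$ and an initialization $w_0$. We allow these to depend on everything except the target's $\theta$ and data. Our upper bounds on the value therefore hold for every meta-training algorithm and any number of source languages.

### 3.1 MAML-RLHF

This pipeline adapts a reward model by gradient descent on the Bradley–Terry loss. As in [1], it then returns the exact maximizer of (1) for the adapted reward $\hat r$, which is $\pi(y\mid x)\propto q(y)e^{\hat r(x,y)/\beta}$.

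### 3.2 MAML-DPO

This pipeline adapts $w$ on the DPO loss [5], which is the Bradley–Terry loss of the implicit reward $\beta\log(\pi_w(y\mid x)/q(y))$. A policy is *log-linear* if
$$z_w(x,s,v)=b(x,s,v)+\langle w,\phi(x,s,v)\rangle.$$
The offset $b$, the features $\phi$ and their dimension are unrestricted.

Every gradient of the DPO loss lies in the span of the vectors $\phi(x_i,s,v)$, where $s$ is a proper prefix of $y_i$ or $y_i'$. We call a learner *direct* if its policy is log-linear and its output lies in the span of these vectors and $w_0$. This allows any number of steps, momentum, weight decay, and any other loss of the logits on the compared responses.

### 3.3 Adaptation dimension

**Definition 3.1.** A learner has *adaptation dimension* at most $m\ge1$ if the following holds. For every $Z$, its output lies in a set $\mathcal W_Z$ for which the sets
$$\{(w,t)\in\mathcal W_Z\times\mathbb R:\ z_w(x,s,v)-z_w(x,s,v')>t\},$$
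indexed by $(x,s,v,v')$, form a class of VC dimension at most $m$.

Thus $m$ measures how intricately one next-token decision can depend on the adapted parameter. Computation that does not involve $w$ is free.

**Lemma 3.2.**

(a) A direct learner has $m\le2nHV+3$.

(b) Suppose a fixed program computes $z_w(x,s,v)$ from $w$ and an arbitrary frozen vector $a(x,s,v)\in\mathbb R^W$, using at most $W$ arithmetic operations, exponentials and comparisons. Then $m=O(W^4)$, however $w$ is trained.

*Proof.* See Appendix A.2.

## 4 Theoretical analysis

Throughout, $g=c\log(HV)$ for a sufficiently large absolute constant $c$.

### 4.1 The KL cost of adaptation

**Assumption 4.1 (Independent features).** For a random prompt $X$, the features $\psi(X,y)$, $y\in\mathcal Y$, are independent with a common law $Q$.

This is a vector-valued random energy model [6]. It describes attributes of a whole response that its tokens do not spell out one at a time. The logits may depend on the prompt's entire table of features, so no information is hidden from the policy.

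**Main result.** By data processing, every policy has expected KL cost at least $\mathrm{KL}(P_{\theta,\Psi}\|P\otimes Q)$. Bounded adaptation dimension forces a second term.

**Theorem 4.2.** Under Assumption 4.1, for any $P$, $Q$ and $q$, a learner of adaptation dimension at most $m$ satisfies
$$\mathbb E\,\mathrm{KL}(\pi_w(\cdot\mid X)\|q)\ \ge\ \mathrm{KL}(P_{\theta,\Psi}\|P\otimes Q)+C_{\log m+g}(\theta;\Psi)-g.$$

*Proof.* See Appendix A.1.

*Remark 4.3.* By (2), the cost is at least $2I(\theta;\Psi)-\log m-2g$. For a direct learner, every nat of target-specific information beyond the first $\log n+O(\log(HV))$ is therefore paid for at least twice.

### 4.2 The optimal value at every adaptation dimension

**Assumption 4.4 (Product model).** Assumption 4.1 holds with $P=P_0^{\otimes k}$ and $Q=Q_0^{\otimes k}$. The laws $P_0,Q_0$ are fixed, symmetric about $0$, nonconstant and finitely supported in $[-1,1]$. For a fixed $\lambda>0$,
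$$r_\theta(x,y)=\frac{\langle\theta,\psi(x,y)\rangle}{\sqrt k},\qquad\beta=\frac1{\lambda\sqrt k}.$$
The SFT policy is uniform. Each comparison uses a fresh prompt and two independent SFT responses. Limits are taken as $k\to\infty$, with $V$ even, $V\to\infty$, $H\ge2k$ and $\log(HV)=o(k)$.

The features $\psi/\sqrt k$ have norm at most one. They satisfy the uniform coverage assumption of [1] with a constant of order $1/k$, the best possible order.

Let $\mathcal J$ be the objective (1), averaged over $\theta$ and training, and divided by $\beta k$:
$$\mathcal J=\tfrac1k\,\mathbb E\big[\lambda\langle\theta,\Psi\rangle-\mathrm{KL}(\pi(\cdot\mid X)\|q)\big].$$
The SFT policy has $\mathcal J=0$. Define
$$\mathsf R=\mathbb E_{\theta_0\sim P_0}\log\mathbb E_{\psi_0\sim Q_0}e^{\lambda\theta_0\psi_0},$$
$$\mathsf D(\gamma)=\sup\big\{\lambda\,\mathbb E[\theta_0\psi_0]-\mathrm{KL}(P_{\theta_0,\psi_0}\|P_0\otimes Q_0)-C_\gamma(\theta_0;\psi_0)\big\},$$
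where the supremum is over joint laws of scalars $(\theta_0,\psi_0)$ with $\theta_0\sim P_0$. Without the term $C_\gamma$, the supremum would equal $\mathsf R$. The function $\mathsf D$ is nondecreasing and continuous (Lemma B.1).

**Main result.** The cost in Theorem 4.2 is asymptotically exact.

**Theorem 4.5.** Under Assumption 4.4:

(a) Every learner of adaptation dimension at most $m$ satisfies
$$\mathcal J\le\mathsf D\Big(\frac{\log m+g}{k}\Big)+\frac gk.$$

(b) If $n/k\to\infty$, then for every $\gamma\ge0$ some learner with $\log m\le(\gamma+o(1))k$ has $\mathcal J\to\mathsf D(\gamma)$.

*Proof.* See Appendix B.1.

### 4.3 MAML-DPO versus MAML-RLHF

**Theorem 4.6.** Suppose Assumption 4.4 holds, $n/k\to\infty$ and $\log n=o(k)$.

(a) MAML-RLHF with one gradient step from the zero reward model attains $\mathcal J\to\mathsf R$. No policy has $\mathcal J>\mathsf R$.

(b) The supremum of $\mathcal J$ over all direct learners, including all choices of $b$, $\phi$ and $w_0$, converges to $\mathsf D(0)$.

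(c) A log-linear policy with $k$ parameters attains $\mathcal J\to\mathsf D(0)$ after one gradient step on the DPO loss.

*Proof.* See Appendix C.1.

Let $\mu^\star$ be the joint law in which $\theta_0\sim P_0$ and $\psi_0$ has conditional law proportional to $Q_0(\psi_0)e^{\lambda\theta_0\psi_0}$. Let $I^\star$ be its mutual information.

**Corollary 4.7.** Under Assumption 4.4:

(a) We have $I^\star>0$, and $\mathsf D(\gamma)=\mathsf R$ if and only if $\gamma\ge I^\star$. A direct learner with $\mathcal J\to\mathsf R$ needs $n\ge e^{(I^\star-o(1))k}$ comparisons.

(b) If $\lambda\le1$, then $\mathsf D(0)=0<\mathsf R$.

*Proof.* See Appendix B.2.

*Remark 4.8.* By Lemma 3.2(b), a nonlinear network of size $e^{o(k)}$ on top of any frozen model cannot asymptotically beat the one-step linear learner of Theorem 4.6(c), even if it is told $\theta$. The exact policy stage of MAML-RLHF therefore also needs exponential capacity. The pipelines differ in what supplies that capacity. A reward model can score unlimited responses, whereas a direct learner's adaptation dimension is capped by the number of compared pairs.

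## 5 Example: binary attributes

Let $P_0$ and $Q_0$ be uniform on $\{-1,1\}$, so that each language likes or dislikes each of $k$ attributes. Put
$$\mathcal I(a)=\tfrac{1+a}2\log(1+a)+\tfrac{1-a}2\log(1-a).$$

**Corollary 5.1.** For binary attributes,
$$\mathsf R=\max_{\rho\in[0,1]}\{\lambda\rho-\mathcal I(\rho)\}=\log\cosh\lambda,\qquad\mathsf D(0)=\max_{\rho\in[0,1]}\{\lambda\rho-2\mathcal I(\sqrt\rho)\}.$$
In particular, $\mathsf D(0)>0$ if and only if $\beta<1/\sqrt k$.

The least KL cost of an overlap $\mathbb E\langle\theta,\Psi\rangle/k\to\rho\in(0,1)$ is $k\,\mathcal I(\rho)+o(k)$ for unrestricted policies. It is $2k\,\mathcal I(\sqrt\rho)+o(k)$ for the direct learners of Theorem 4.6.

*Proof.* See Appendix B.2.

For small $\rho$, these costs are about $k\rho^2/2$ and $k\rho$. So reward grows as the square root of the KL budget for MAML-RLHF, but only linearly for log-linear MAML-DPO. As $\rho\to1$, the ratio of the costs tends to two. The formulas give the following values.

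| $\lambda$ | MAML-RLHF, $\mathsf R$ | Best direct learner, $\mathsf D(0)$ | Capacity exponent, $I^\star$ |
|---|---|---|---|
| 1 | 0.434 | 0 | 0.328 |
| 1.5 | 0.855 | 0.230 | 0.502 |
| 2 | 1.325 | 0.653 | 0.603 |

## 6 Related work

Nika et al. [7] and Lin et al. [1] compare reward learning with direct optimization for sequence-level log-linear policies. Swamy et al. [8] argue that reward models help because verifying a response is simpler than generating one. The closest result is that of Shi et al. [2]. For a specific token-level parameterization in dimension $d$ and a $k$-sparse reward, they prove estimation error $\Omega(d/n)$ for DPO against $\tilde O(k\log d/n)$ for reward learning. We optimize over all parameterizations of a given capacity and obtain the exact value of the alignment objective. Reward–KL trade-offs for unrestricted policies are studied in [9, 10], and complexity-theoretic limits of autoregressive models in [11].

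The observation that gradient descent stays in the span of the data underlies the lower bound of Saunshi et al. [12] for convex meta-learning, and we use it in Lemma 3.2. Common information and its relaxation come from Wyner [3]; see also Sula and Gastpar [4]. Our single-letter and random-coding arguments are standard in that literature, and the optimal binary auxiliary variable is Wyner's. To our knowledge, the connection to autoregressive alignment and the multiscale argument for Theorem 4.2 are new.

## 7 Conclusion

With independent response features, adapting an autoregressive policy costs Wyner's common information on top of the usual KL divergence. For product distributions this gives the exact limit of meta-learning at every exponential scale of adaptation dimension, and one DPO step reaches the subexponential limit. It remains open whether direct learners attain $\mathsf D(\gamma)$ from $e^{\gamma k}$ comparisons when $\gamma>0$, since our matching policy in that range is nonlinear.

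---

# Appendix

## A The KL Cost of Adaptation

### A.1 Proof of Theorem 4.2

Let $\kappa=\mathbb E\,\mathrm{KL}(\pi_w(\cdot\mid X)\|q)$. By (3), it suffices to construct a finite-valued $U$ such that
$$I(\theta;\Psi\mid U)\le\log m+g,\qquad\mathbb E\,\mathrm{KL}(P_{\theta,\Psi\mid U}\|P\otimes Q)\le\kappa+g.\tag{4}$$
We condition on $Z$ throughout. This preserves the law of $\theta$ and the independence of $X$ from $(\theta,w)$. Appending $Z$ to $U$ at the end averages both bounds.

Let $M=V^H$ and $p_x(y)=\mathbb E_w\pi_w(y\mid x)$. Given $(X,Y)$, the parameter $w$ has density $\pi_w(Y\mid X)/p_X(Y)$ with respect to its own law. Hence
$$\kappa=I(w;X,Y)+\mathbb E\,\mathrm{KL}(p_X\|q).\tag{5}$$

The variable $U$ will contain a sketch of how the policy routes different values of $w$ to different responses. The sketch must be detailed enough to capture the dependence on $w$, yet short enough to reveal little about any one response's features.

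**Step 1: The sketch.** Order $\mathcal Y$ lexicographically and put $F_{x,y}(w)=\sum_{y'\le y}\pi_w(y'\mid x)$. Lemma A.1 gives a family $\mathcal F$ with $\log|\mathcal F|\le m(HV)^{O(1)}$, and approximants $\tilde F_{x,y}\in\mathcal F$, such that
$$\mathbb E_w|F_{x,y}(w)-\tilde F_{x,y}(w)|\le\frac1{2M^2}.$$
Set
$$L=\lceil\log M\rceil+1,\qquad h=\log(1+M|\mathcal F|),\qquad K=\lceil eLh\rceil.$$
Define the *scale* of a response by $j(x,y)=\min\{\lfloor-\log p_x(y)\rfloor,\,L-1\}$. A response of scale $j$ has $p_x(y)\le e^{-j}$. There are at most $e^{j+1}$ such responses: for $j<L-1$ each has mass above $e^{-j-1}$, and for $j=L-1$ we have $M\le e^j$.

For each $j$, cut the ordered set $\mathcal Y$ after every $K$-th response of scale $j$. Call the resulting intervals *$j$-blocks*. Each contains at most $K$ responses of scale $j$. Let $S_j(x)$ list the pairs $(y,\tilde F_{x,y})$ at the cuts. There are at most $e^{j+1}/K$ cuts, so
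$$S_j\text{ takes at most }\exp(he^{j+1}/K)\le\exp(e^j/L)\text{ values}.\tag{6}$$
Define $U=U(X,Y)=(j,S_j(X),Y)$, where $j=j(X,Y)$.

**Step 2: The sketch captures the dependence on $w$.** Let $B=B(x,y)$ be the $j(x,y)$-block containing $y$. Its mass $\pi_w(B\mid x)$ is a difference of two terms, each equal to $0$, $1$, or $F_{x,y'}(w)$ at a cut $y'$. Replace the cut terms by their approximants and take the positive part. The resulting function $G_U(w)$ is determined by $U$. For each fixed $(x,y)$,
$$\mathbb E_w|\pi_w(B\mid x)-G_U(w)|\le M^{-2}.\tag{7}$$

Put $N_U=\mathbb E_wG_U(w)+1/M$. The information $I(w;X,Y\mid U)$ is the minimum of $\mathbb E\,\mathrm{KL}(P_{w\mid X,Y}\|R_U)$ over laws $R_U$ that depend only on $U$. Choosing $R_U$ to have density $(G_U(w)+1/M)/N_U$ gives
$$I(w;X,Y\mid U)\le\mathbb E\log\frac{\pi_w(Y\mid X)}{G_U(w)+1/M}+\mathbb E\log\frac{N_U}{p_X(Y)}.$$

Since $\pi_w(Y\mid X)\le\pi_w(B\mid X)$ and $\log t\le t-1$, the first logarithm is at most $M|\pi_w(B\mid X)-G_U(w)|$. Bound the expectation over $Y$ by the sum over all $M$ responses. By (7), the first term is at most $1$.

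By Jensen's inequality and (7), the second term is at most
$$\log\mathbb E\sum_yN_{U(X,y)}\le\log\Big(\mathbb E\sum_yp_X(B(X,y))+2\Big)\le\log(LK+2).$$
The last step holds because, at each of the $L$ scales, every block is counted at most $K$ times.

The variables $\theta$ and $(X,Y)$ are conditionally independent given $w$, and $U,\Psi$ are functions of $(X,Y)$. Therefore
$$I(\theta;\Psi\mid U)\le I(w;X,Y\mid U)\le1+\log(LK+2)\le\log m+g.$$

**Step 3: Biasing the features costs KL divergence.** We claim that
$$\mathbb E\,\mathrm{KL}(P_{\Psi\mid U}\|Q)\le\mathbb E\,\mathrm{KL}(p_X\|q)+\log L+2.\tag{8}$$
Let $f_u$ be the density of $P_{\Psi\mid U=u}$ with respect to $Q$, with $f_u=1$ if $u$ has probability zero. For a scale $j$ and a *fixed* value $S$ of its sketch, put
$$A_{j,S,y}=\frac{e^jq(y)}L\,f_{(j,S,y)}(\psi(X,y)).$$
By Assumption 4.1, these variables are independent across $y$ and have means $e^jq(y)/L$. Thus $\mathbb E\prod_y(1+A_{j,S,y})\le\exp(e^j/L)$. Bounding a maximum by a sum, and using Jensen's inequality and (6),
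$$\mathbb E\max_S\sum_y\log(1+A_{j,S,y})\le2e^j/L.\tag{9}$$

For $0<t\le1$ and $A\ge0$, concavity gives $t\log(A/t)\le t\log(1+A/t)\le\log(1+A)$. Applying this with $t=e^jp_X(y)$,
$$\begin{aligned}
\mathbb E\log f_U(\Psi)-\mathbb E\,\mathrm{KL}(p_X\|q)-\log L
&=\mathbb E\sum_j\ \sum_{y:\,j(X,y)=j}p_X(y)\log\frac{A_{j,S_j(X),y}}{e^jp_X(y)}\\
&\le\sum_je^{-j}\,\mathbb E\max_S\sum_y\log(1+A_{j,S,y}).
\end{aligned}$$
By (9), the right side is at most $2$. This proves (8).

**Step 4: Combining the costs.** The chain rule gives
$$\mathbb E\,\mathrm{KL}(P_{\theta,\Psi\mid U}\|P\otimes Q)=I(\theta;U,\Psi)+\mathbb E\,\mathrm{KL}(P_{\Psi\mid U}\|Q).$$
By data processing, $I(\theta;U,\Psi)\le I(w;X,Y)$. Together with (5) and (8), this bounds the right side by $\kappa+\log L+2\le\kappa+g$. This proves (4). ∎

### A.2 Technical Lemmas

**Lemma A.1.** The family $\mathcal F$ required in Step 1 exists.

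*Proof.* We use Haussler's theorem [13]: under any probability measure, a class of VC dimension at most $m$ has a $\delta$-cover in $L^1$ of size at most $e(m+1)(2e/\delta)^m$.

Let $\zeta_{t,v}$ be independent standard Gumbel variables, independent of $w$. Taking token $t$ to maximize $z_w(x,s,v)+\zeta_{t,v}$ samples from $\pi_w$. Whether the sampled response is at most $y$ is decided at its first disagreement with $y$. Almost surely, this is a Boolean function, depending only on $y$, of the at most $HV^2$ events
$$z_w(x,y_{<t},v)-z_w(x,y_{<t},v')>\zeta_{t,v'}-\zeta_{t,v}.$$

For each $(t,v,v')$, cover the class of Definition 3.1 under the law of $(w,\zeta_{t,v'}-\zeta_{t,v})$, with $\delta=1/(2M^2HV^2)$. Replace each event by a member of its cover within distance $\delta$. The Boolean function changes with probability at most $1/(2M^2)$. Its average over $\zeta$ is the required $\tilde F_{x,y}(w)$.

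At most $M\,[e(m+1)(2e/\delta)^m]^{HV^2}$ functions arise in this way. The logarithm of this number is at most $m(HV)^{O(1)}$. ∎

*Proof of Lemma 3.2.* In (a), $\mathcal W_Z$ is a linear space of dimension at most $2nHV+1$. The sets in Definition 3.1 are affine halfspaces in $\mathcal W_Z\times\mathbb R$, so their VC dimension is at most $2nHV+3$.

For (b), a class with $d$ real parameters whose membership test takes $t$ of the listed operations has VC dimension $O(t^2d^2)$ [14, Theorem 8.14]. Apply this with the two frozen vectors as parameters and with the points of $\mathcal W_Z\times\mathbb R$ as inputs. ∎

## B The Optimal Value

By (3), $\mathsf D(\gamma)$ is the supremum of
$$\lambda\,\mathbb E[\theta_0\psi_0]-\mathbb E\,\mathrm{KL}(P_{\theta_0,\psi_0\mid U}\|P_0\otimes Q_0)\tag{10}$$
over finite-valued triples $(\theta_0,\psi_0,U)$ with $\theta_0\sim P_0$ and $I(\theta_0;\psi_0\mid U)\le\gamma$.

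### B.1 Proof of Theorem 4.5

**Part (a).** Take $U$ from (4) and put $U_i=(U,\theta_{<i},\Psi_{<i})$. The chain rule gives
$$\mathbb E\,\mathrm{KL}(P_{\theta,\Psi\mid U}\|P\otimes Q)=\sum_i\mathbb E\,\mathrm{KL}(P_{\theta_i,\Psi_i\mid U_i}\|P_0\otimes Q_0).$$
Write $I(\theta;\Psi\mid U)$ as the sum of the two marginal conditional entropies minus the joint one. Expanding each by the chain rule, and using that conditioning reduces entropy,
$$I(\theta;\Psi\mid U)\ge\sum_iI(\theta_i;\Psi_i\mid U_i).$$
For an independent uniform index $i$, the triple $(\theta_i,\Psi_i,(i,U_i))$ is therefore feasible for $\gamma=(\log m+g)/k$. By (4), its value in (10) is at least $\mathcal J-g/k$.

**Part (b).** The case $\gamma=0$ is Theorem 4.6(c), whose proof does not use this part. Let $\gamma>0$. By part (a), Lemma B.1 and a diagonal argument, it suffices to come within any fixed positive distance of $\mathsf D(\gamma)$.

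By Lemma B.1, choose a nearly optimal triple with $I_0:=I(\theta_0;\psi_0\mid U)<\gamma$. Let $\mathcal U$ be the range of $U$. After mixing in a little of $P_0\otimes Q_0\otimes\mathrm{Unif}(\mathcal U)$, we may assume that the triple has full support. Put
$$\kappa_1=I(\theta_0;U),\qquad\kappa_2=\mathbb E\,\mathrm{KL}(P_{\psi_0\mid\theta_0,U}\|Q_0)=\mathbb E\,\mathrm{KL}(P_{\psi_0\mid U}\|Q_0)+I_0.$$
The value (10) equals $\lambda\mathbb E[\theta_0\psi_0]-\kappa_1-\kappa_2$. Fix a small $\varepsilon>0$ with $I_0+3\varepsilon<\gamma$.

*The parameter.* Take the reward estimate from the proof of Theorem 4.6(a), and round each coordinate to the nearest point in the support of $P_0$. The result $w$ satisfies $\mathbb E\|w-\theta\|_1=o(k)$. In particular, the empirical law of its coordinates tends to $P_0$ in probability.

*The first tokens.* Partition $\mathcal V$ into classes $\mathcal V_u$ with $|\mathcal V_u|/V\to\Pr(U=u)$. At position $i\le k$, draw $u_i\sim P_{U\mid\theta_0=w_i}$ and emit a uniform token of $\mathcal V_{u_i}$. The expected KL cost is $k\kappa_1+o(k)$. Then emit uniform tokens until
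$$T=\lceil k(\kappa_2+\varepsilon)/\log V\rceil$$
positions remain. Eventually $T\le k$, so this is possible. The prefix generated so far is independent of the prompt.

*The last tokens.* Call a completion a *candidate* if its features satisfy
$$\sum_i\log\frac{P_{\psi_0\mid U}(\psi_i\mid u_i)}{Q_0(\psi_i)}\ge k(\kappa_2-I_0-\varepsilon).$$
Keep the first $N=\lceil e^{k(I_0+3\varepsilon)}\rceil$ candidates. Give a token the logit $\Gamma\max\langle w,\psi\rangle$, where the maximum is over kept candidates that extend the prefix by this token. If there are none, use $-\Gamma(k+1)$.

There are finitely many prompts and values of $w$. So for large enough $\Gamma$, the policy returns a best kept candidate with probability $1-o(1)$ whenever one exists. These tokens cost at most $T\log V=k(\kappa_2+\varepsilon)+o(k)$ in KL divergence.

*The reward.* By Markov's inequality for the likelihood ratio, each completion is a candidate with probability at most $e^{-k(\kappa_2-I_0-\varepsilon)}$. The expected number of candidates is thus at most $Ve^{k(I_0+2\varepsilon)}=o(N)$. Hence all are kept with probability $1-o(1)$.

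The empirical law of the pairs $(w_i,u_i)$ tends to $P_{\theta_0,U}$ in probability. Condition on pairs whose empirical law is close to this limit. By Chebyshev's inequality, a vector $\psi\sim\bigotimes_iP_{\psi_0\mid w_i,u_i}$ has all of the following properties with probability $1-o(1)$:

- it satisfies the candidate condition;
- $\langle w,\psi\rangle\ge k(\mathbb E[\theta_0\psi_0]-\varepsilon)$;
- its likelihood ratio with respect to $Q$ is at most $e^{k(\kappa_2+\varepsilon/2)}$.

Such vectors therefore have $Q$-probability at least $\frac12e^{-k(\kappa_2+\varepsilon/2)}$. One occurs among the $V^T\ge e^{k(\kappa_2+\varepsilon)}$ independent completions with probability $1-o(1)$. It follows that
$$\mathcal J\ge\lambda\,\mathbb E[\theta_0\psi_0]-\kappa_1-\kappa_2-(\lambda+1)\varepsilon-o(1).$$

*The adaptation dimension.* The first $k$ positions contribute at most $k|\mathcal U|^2$ sets to Definition 3.1. Every other set has the form
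$$\{(w,t):\ \max_{i\le N}a_i(w)-\max_{j\le N}a_j'(w)>t\}$$
for affine functions $a_i,a_j'$, which have $d=2N(k+1)$ coefficients in total. On $p$ points, membership is determined by $pN^2$ affine inequalities in these coefficients. By Sauer's lemma, there are at most $(epN^2)^{d+1}+k|\mathcal U|^2$ patterns in all. Hence $m=O(d\log d)$, which is at most $e^{\gamma k}$ for large $k$. ∎

### B.2 Proofs of the Corollaries

*Proof of Corollary 4.7.* For $a\ne0$, the tilts of $Q_0$ by $\lambda a$ and $-\lambda a$ differ. Hence $I^\star>0$.

A joint law $\mu$ with first marginal $P_0$ satisfies
$$\lambda\,\mathbb E_\mu[\theta_0\psi_0]-\mathrm{KL}(\mu\|P_0\otimes Q_0)=\mathsf R-\mathrm{KL}(\mu\|\mu^\star).$$
If $\gamma\ge I^\star$, taking $\mu=\mu^\star$ and constant $U$ gives $\mathsf D(\gamma)=\mathsf R$. If $\gamma<I^\star$, then (2) gives
$$\mathsf R-\mathsf D(\gamma)\ge\min_\mu\big\{\mathrm{KL}(\mu\|\mu^\star)+(I_\mu(\theta_0;\psi_0)-\gamma)_+\big\}.$$
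This is the minimum of a positive continuous function on a compact set, so it is positive. The bound on $n$ follows from Theorem 4.5(a) and Lemma 3.2(a).

For (b), take a triple feasible for $\gamma=0$. Put $a=\mathbb E[\theta_0\mid U]$ and $b=\mathbb E[\psi_0\mid U]$. By conditional independence and Pinsker's inequality, (10) is at most $\mathbb E[\lambda ab-a^2/2-b^2/2]$. This is nonpositive when $\lambda\le1$. The law $P_0\otimes Q_0$ with constant $U$ attains zero, and $\mathsf R>0$ by part (a). ∎

*Proof of Corollary 5.1.* The formula for $\mathsf R$ is the Gibbs variational principle. With $a,b$ as above, the value (10) equals $\mathbb E[\lambda ab-\mathcal I(a)-\mathcal I(b)]$. Since $ab\le(a^2+b^2)/2$, it is at most $\max_t\{\lambda t^2-2\mathcal I(t)\}$. Equality is attained by a uniform sign $U$ with $a=b=tU$.

The function
$$2\mathcal I(\sqrt\rho)=\sum_{j\ge1}\frac{\rho^j}{j(2j-1)}$$
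is strictly convex. Its slope increases from $1$ at $\rho=0$ to infinity at $\rho=1$. This gives the threshold $\lambda=1$.

The data distribution does not depend on $\lambda$, so Theorem 4.5(a) applies to a given learner for every $\lambda$. Choosing $\lambda$ to be the slope at $\rho$ gives KL cost at least $2k\mathcal I(\sqrt\rho)-o(k)$. For this $\lambda$, the maximizer $\rho$ is unique. So the learner of Theorem 4.6(c) has overlap tending to $\rho$ and attains this cost. The same argument with $\mathcal I(\rho)$ and Theorem 4.6(a) treats unrestricted policies. ∎

### B.3 Technical Lemmas

**Lemma B.1.** The function $\mathsf D$ is nondecreasing and continuous on $[0,\infty)$.

*Proof.* Monotonicity is immediate. Mixing two triples, and recording the choice in $U$, shows that $\mathsf D$ is concave. This gives continuity on $(0,\infty)$.

Given a triple feasible for $\gamma$, replace each law $P_{\theta_0,\psi_0\mid U}$ by the product of its marginals. This preserves the law of $\theta_0$ and does not increase the KL term in (10). By Pinsker's and Jensen's inequalities, it changes $\mathbb E[\theta_0\psi_0]$ by at most $\sqrt{2\gamma}$. Thus $\mathsf D(\gamma)\le\mathsf D(0)+\lambda\sqrt{2\gamma}$. ∎

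## C Comparative Analysis: MAML-DPO vs. MAML-RLHF

### C.1 Proof of Theorem 4.6

We repeatedly use the Gibbs variational principle:
$$\max_\pi\{\mathbb E_\pi f-\mathrm{KL}(\pi\|p)\}=\log\mathbb E_pe^f,$$
with maximizer $\pi\propto pe^f$. We also use that replacing $\theta$ by $w$ changes $\lambda\langle\theta,\psi\rangle$ by at most $\lambda\|w-\theta\|_1$.

**Part (a).** The Gibbs principle and Jensen's inequality over the prompt give $\mathcal J\le\mathsf R$ for every policy.

At the zero reward model, the negative gradient for one comparison is $(\ell-\frac12)(\psi(x,y)-\psi(x,y'))/\sqrt k$. The two responses differ with probability $1-V^{-H}$. So Lemma C.1 applies to
$$T=\frac{(\ell-\frac12)(\psi(x,y)-\psi(x,y'))}{1-V^{-H}}.$$
One step of size $k/(c_0(1-V^{-H}))$ on the average loss gives $w$ with $\mathbb E\|w-\theta\|_1=o(k)$. The resulting policy satisfies
$$k\mathcal J\ge\mathbb E\log\mathbb E_{y\sim q}e^{\lambda\langle\theta,\psi(X,y)\rangle}-2\lambda\,\mathbb E\|w-\theta\|_1.$$
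The logarithm is always at least $-\lambda k$. By Lemma C.2, the right side is therefore $k\mathsf R-o(k)$.

**Part (b).** The upper bound follows from Theorem 4.5(a), Lemma 3.2(a) and Lemma B.1. The lower bound follows from part (c).

**Part (c).** Fix $\varepsilon>0$. We attain $\mathsf D(0)-\varepsilon-o(1)$, which suffices by a diagonal argument.

**Step 1: Assigning distributions to tokens.** For a law $\mu$ on the support of $Q_0$, put
$$f(t,\mu)=\lambda t\,\mathrm{mean}(\mu)-\mathrm{KL}(\mu\|Q_0).$$
Take a triple feasible for $\gamma=0$ whose value exceeds $\mathsf D(0)-\varepsilon$, and let $\mu_U=P_{\psi_0\mid U}$. Mixing these laws slightly with $Q_0$, we may assume that they have full support. Let $\Lambda$ be the law of $\mu_U$. By the Gibbs principle,
$$\mathsf D(0)-\varepsilon<\mathbb Ef(\theta_0,\mu_U)-I(\theta_0;U)\le\mathbb E\log\int e^{f(\theta_0,\mu)}\Lambda(d\mu).$$
The right side is concave in $\Lambda$. Since $P_0$ and $Q_0$ are symmetric, it is unchanged when every $\mu$ is reflected about zero. So symmetrizing $\Lambda$ does not decrease it.

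Group the tokens into pairs $\{v,\bar v\}$. Assign them laws $\mu_v$ from the finite support of the symmetrized $\Lambda$, with $\mu_{\bar v}$ the reflection of $\mu_v$, so that their empirical distribution converges to it. Then
$$G(t):=\log\frac1V\sum_ve^{f(t,\mu_v)}\qquad\text{satisfies}\qquad\mathbb EG(\theta_0)\ge\mathsf D(0)-\varepsilon-o(1).$$
The function $G$ is $\lambda$-Lipschitz.

**Step 2: The policy.** For $a\in\mathcal V^k$, put $\mu_a=\bigotimes_i\mu_{a_i}$. On completions of $a$, define
$$\tilde\pi(y\mid x,a)\propto\frac{\mu_a(\psi(x,y))}{Q(\psi(x,y))}.$$
For $w\in\mathbb R^k$, the logits at position $t$ are
$$z_w(x,s,v)=\begin{cases}f(w_t,\mu_v),&t\le k,\\ \log\tilde\pi(v\mid x,s),&k<t<H,\\ \lambda\langle w,\psi(x,sv)\rangle,&t=H.\end{cases}$$
They are affine in $w$, so the policy is log-linear.

**Step 3: Its value.** First evaluate $\pi_w$ with $w$ in place of $\theta$ in the reward. Its last token is then optimal, by the Gibbs principle. So we obtain a lower bound by following $\tilde\pi$ at the last position too.

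Given $a$, the contribution of the completion to $k\mathcal J$ is
$$\mathbb E_{\tilde\pi}\Big[\lambda\langle w,\psi\rangle-\log\frac{\mu_a(\psi)}{Q(\psi)}\Big]+\log N_a,$$
where $N_a$ is the average of $\mu_a/Q$ over completions. The integrand and $\log N_a$ are always $O(k+\|w\|_1)$ in absolute value.

The pair $(w,a)$ is independent of the test prompt. By Lemma C.2, with probability $1-o(1)$ we have $N_a=1+O(1/k)$, and the law of $\psi$ under $\tilde\pi$ is within $O(1/k)$ of $\mu_a$ in total variation. The expected contribution is therefore at least
$$\sum_if(w_i,\mu_{a_i})-o(1)(k+\|w\|_1).$$
Average over $a$ and subtract the KL cost of the first $k$ tokens. By the Gibbs principle, the sum becomes $\sum_iG(w_i)$. Returning to the true reward,
$$k\mathcal J\ge k\,\mathbb EG(\theta_0)-2\lambda\,\mathbb E\|w-\theta\|_1-o(1)(k+\mathbb E\|w\|_1).\tag{11}$$

**Step 4: One DPO step estimates $\theta$.** Initialize at $w_0=0$. There $\nabla_w\log\pi_w(y\mid x)=\lambda\chi(x,y)$, where
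$$\chi(x,y)=\big(\mathrm{mean}(\mu_{y_i})\big)_{i\le k}+\Big(\psi(x,y)-\frac1V\sum_v\psi(x,y_{<H}v)\Big).\tag{12}$$
The first summand needs no centering, because $v$ and $\bar v$ are equally likely at $w=0$. Put $\Delta\chi=\chi(x,y)-\chi(x,y')$. Since $q$ is uniform and $\beta\lambda=1/\sqrt k$, the negative DPO gradient for one comparison is
$$\frac{(\ell-\hat\sigma)\,\Delta\chi}{\sqrt k},\qquad\hat\sigma=\sigma\Big(\beta\log\frac{\pi_0(y\mid x)}{\pi_0(y'\mid x)}\Big).$$

The policy depends on the prompt only through its feature table. Apply $v\mapsto\bar v$ to the first $k$ tokens of every response, including $y$ and $y'$, and negate all features. This preserves the joint law of the table and the pair. It also preserves $\hat\sigma$ and negates $\Delta\chi$. Hence $\mathbb E[\hat\sigma\,\Delta\chi]=0$.

It remains to compute $\mathbb E[\ell\,\Delta\chi\mid\theta]$. Given $(\theta,y,y')$, the label has mean $1/2$, by exchangeability of the features. So the first summand of (12) contributes zero. For the second summand there are two cases, with $\xi$ as in Lemma C.1.

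- If $y_{<H}\ne y'_{<H}$, the features of responses other than $y,y'$ are centered and independent of $\ell$. The contribution is $(1-1/V)\,\xi(\theta)$.
- If $y_{<H}=y'_{<H}$, the two averages in (12) cancel. The responses differ with probability $1-1/V$, so the contribution is again $(1-1/V)\,\xi(\theta)$.

Lemma C.1 therefore applies to $T=(\ell-\hat\sigma)\Delta\chi/(1-1/V)$. One step of size $k/(c_0(1-1/V))$ on the average DPO loss gives $\mathbb E\|w-\theta\|_1=o(k)$. Substituting in (11) completes the proof. ∎

### C.2 Technical Lemmas

**Lemma C.1 (One-step estimation).** Let $\Delta$ be the difference of two independent draws from $Q$, and put
$$\xi(\theta)=\mathbb E_\Delta\big[\sigma(\langle\theta,\Delta\rangle/\sqrt k)\,\Delta\big].$$
There is $c_0>0$, depending only on $P_0$ and $Q_0$, with the following property. Suppose that, given $\theta$, the vectors $T_1,\dots,T_n$ are independent, have mean $\xi(\theta)$, and have coordinates bounded by a constant. If $n/k\to\infty$, then
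$$w=\frac{\sqrt k}{c_0n}\sum_jT_j\qquad\text{satisfies}\qquad\mathbb E\|w-\theta\|_1=o(k).$$

*Proof.* Put $S=\langle\theta,\Delta\rangle/\sqrt k$. Expand $\sigma(S)$ around $S-\theta_i\Delta_i/\sqrt k$, which is independent of the centered variable $\Delta_i$. Since $\sigma''$ is bounded,
$$\sqrt k\,\xi_i(\theta)=\theta_i\,\mathbb E[\Delta_1^2]\,\mathbb E[\sigma'(S)\mid\theta]+O(k^{-1/2}).$$
By the law of large numbers and the Lindeberg central limit theorem, $\mathbb E[\sigma'(S)\mid\theta]$ converges in probability to $\mathbb E\sigma'(S_\infty)$, where $S_\infty\sim N(0,\mathbb E\theta_1^2\,\mathbb E\Delta_1^2)$. It is bounded, so it also converges in $L^1$.

Set $c_0=\mathbb E[\Delta_1^2]\,\mathbb E\sigma'(S_\infty)$. Each coordinate of $w$ then has expected absolute bias $o(1)$ and conditional standard deviation $O(\sqrt{k/n})=o(1)$. ∎

**Lemma C.2 (Feature frequencies).** Fix a set of at least $V^k$ responses. With probability $1-o(1)$ over the prompt, every $\psi$ in the support of $Q$ has frequency between $(1-1/k)Q(\psi)$ and $(1+1/k)Q(\psi)$ in this set.

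*Proof.* By Chebyshev's inequality and a union bound, the failure probability is at most
$$\sum_\psi\frac{k^2}{V^kQ(\psi)}=k^2\Big(\frac1V\sum_{b\in\operatorname{supp}Q_0}\frac1{Q_0(b)}\Big)^k\to0.\qquad∎$$

## D Limitations

Assumption 4.1 is an idealization in which a prompt specifies exponentially many independent features. Some such structure is needed: if the SFT policy is uniform and the reward is a sum of single-token terms, the optimal policy factorizes and there is no extra cost.

The bound on adaptation dimension in terms of $n$ concerns log-linear policies and offline comparisons. Nonlinear policies are covered through their size.

The matching constructions show that optimal representations exist. Their frozen components may be exponentially expensive, and we do not prove that a particular meta-training algorithm finds them. The results do not predict the size of the gap for a given LLM.
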